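\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}
\newcommand{\conp}{\stackrel{p}{\rightarrow}}

\title{Turing's Estimator for Geometric Samples:\\
A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ observations are drawn from a geometric distribution whose
parameter depends on $n$, and that Turing's estimator is used for the total
probability of the values seen exactly $r$ times. Chang, Grabchak, and Zhang
showed that the studentized error, absolute or relative, is asymptotically
normal when the scale of the distribution diverges more slowly than $n$. They
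also bounded the asymptotic variance when the scale converges. Their proof of
normality rests on a general limit theorem for Turing's estimator. We give a
short, self-contained proof of their full result, in which that theorem is
replaced by a first-moment bound on the effect of one extra observation.
\end{abstract}

\noindent\textbf{Keywords:} Turing's estimator, occupancy probabilities,
geometric distribution, asymptotic normality, de-Poissonization

\section{Introduction}

A sample from a large alphabet usually misses some letters and contains many
others only a few times. The total probability of the letters seen exactly $r$
times is called the $r$th occupancy probability, and Turing's estimator is the
standard way to estimate it. Normal confidence intervals for this quantity are
justified by central limit theorems. The main obstacle to proving such theorems
is that, in a sample of fixed size, the counts of the letters are dependent.

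The main theoretical result of \citet[Proposition 2]{CGZ} treats geometric
distributions that change with the sample size. Its proof has two layers. The
first is a general criterion for asymptotic normality, quoted from \citet{CG},
which deals with the dependence and with the estimated variance. The second is a
verification of that criterion, including a Lindeberg-type condition.

Our goal is to replace both layers with one short argument. If the distribution
has scale $a$, then $n$ times the estimation error fluctuates on the scale
$\sqrt a$. We show that one extra observation moves this quantity by $O(a/n)$
on average. Changing the sample size from $n$ to a Poisson variable with mean
$n$ therefore costs $O(a/\sqrt n)$, which is $o(\sqrt a)$ under the very
hypothesis of the result, $a/n\to0$. After this change the counts are
independent, and Lyapunov's theorem applies.

Section \ref{sec:lit} describes earlier work and what we take from it. Section
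\ref{sec:results} sets up notation and states the results, and Section
\ref{sec:disc} compares the proofs. Appendix \ref{app:cond} records the two
textbook facts that we use. The main result is proved in Appendix
\ref{app:geo}. Appendix \ref{app:gen}, which is not needed for that proof,
shows that the same idea also yields the general criterion.

\section{Literature Review}\label{sec:lit}

The estimator is due to Turing and \citet{Good}. For $r=0$, asymptotic
normality was proved by \citet{Esty}, and a necessary and sufficient condition
was found by \citet{ZZ}, whose Example 2 concerns geometric weights with a
changing scale. Necessary and sufficient conditions for general $r$ are due to
\citet{CG}, and \citet{CGZ} applied these to geometric and uniform
distributions.

Using a Poisson sample size to make the counts independent is classical; see
\citet{Karlin} and the survey by \citet{GHP}. The work lies in returning to a
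fixed sample size. The argument closest to ours is that of \citet{ZZ} for
$r=0$. They embed the sample in a Poisson process, compare variances at nearby
times, and control the oscillation of the centered error by Doob's maximal
inequality (their Lemmas 1--3). A separate argument with fixed-sample moments
handles the estimated variance.

There are other routes. For occupancy counts, \citet[Lemma 2.1]{BG} bound the
total variation distance between the two sampling schemes by
$\sum_{\ell>k}p_\ell+2ke^{-np_k/10}$, for suitable $k$. Their proof is short,
but the bound does not cover the whole range needed here: for a geometric
distribution with scale $n/\log\log n$, no choice of $k$ makes it small.
\citet{Mir} treats general sums over urns by conditioning and Fourier
inversion.

We borrow three ideas. The sum of independent variables in Step 1 of our proof
is, for $r=0$, the one in \citet{ZZ}. Comparing two sample sizes by adding one
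observation at a time is a standard device in geometric probability; see
\citet{PY}. Finally, like \citet{CGZ}, we evaluate sums over a geometric
distribution by the familiar comparison of a unimodal series with an integral.
Our contribution is the observation that, for Turing's estimator, a crude bound
on the mean absolute effect of one observation is all that is needed to handle
the dependence.

\section{Asymptotic Normality of Turing's Estimator}\label{sec:results}

Fix an integer $r\ge0$. For each $n$, let
$\mathcal P_n=\{p^{(n)}_\ell:\ell\ge1\}$ be a probability distribution, and let
$y_{\ell,n}$ count the occurrences of letter $\ell$ among $n$ independent draws
from $\mathcal P_n$. The occupancy counts, the $r$th occupancy probability, and
Turing's estimator are
\[
N_{k,n}=\sum_\ell 1_{[y_{\ell,n}=k]},\qquad
\pi_{r,n}=\sum_\ell p^{(n)}_\ell 1_{[y_{\ell,n}=r]},\qquad
T_{r,n}=\frac{r+1}{n}N_{r+1,n}.
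\]
Suppressing the dependence on $n$, write
\[
\lambda_\ell=np^{(n)}_\ell,\qquad q_k(t)=\frac{e^{-t}t^k}{k!},\qquad
\mu_k=\sum_\ell q_k(\lambda_\ell).
\]
We often use the identity $tq_k(t)=(k+1)q_{k+1}(t)$. The asymptotic variance
and its estimator are
\begin{align}
s^2_{r,n}&=\sum_\ell (r+1+\lambda_\ell)\lambda_\ell q_r(\lambda_\ell)
=(r+1)^2\mu_{r+1}+(r+1)(r+2)\mu_{r+2},\label{eq:s}\\
\hat s^2_{r,n}&=(r+1)^2N_{r+1,n}+(r+1)(r+2)N_{r+2,n}.\nonumber
\end{align}
The two limits of interest are
\begin{equation}\label{eq:abs}
\frac{n}{\hat s_{r,n}}\left(T_{r,n}-\pi_{r,n}\right)\cond N(0,1)
\end{equation}
and
\begin{equation}\label{eq:ratio}
T_{r,n}\frac{n}{\hat s_{r,n}}\left(\frac{T_{r,n}}{\pi_{r,n}}-1\right)\cond N(0,1).
\end{equation}
The left sides may be defined arbitrarily when a denominator vanishes. The
proofs show that the probability of this tends to $0$.

\subsection*{Geometric Distribution}

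The geometric distribution with scale $a_n>0$, or equivalently with success
probability $1-e^{-1/a_n}$, is
\begin{equation}\label{eq:geo}
p^{(n)}_\ell=\left(1-e^{-1/a_n}\right)e^{-(\ell-1)/a_n},\qquad \ell=1,2,\dots.
\end{equation}
Put $b_k=k^ke^{-k}$. The following is Proposition 2 of \citet{CGZ}, and taking
$a_n$ constant gives their Proposition 1. We prove it in Appendix
\ref{app:geo}.

\begin{prop}\label{prop:geo}
Let $\mathcal P_n$ be given by \eqref{eq:geo}.
\begin{enumerate}
\item If $a_n\to\infty$ and $a_n/n\to0$, then \eqref{eq:abs} and
\eqref{eq:ratio} hold.
\item If $a_n\to a_\infty\in[0,\infty)$, then
\begin{align*}
2\max\{0,(r+1)a_\infty-b_{r+1}-b_{r+2}\}&\le\liminf_{n\to\infty}s^2_{r,n}\\
&\le\limsup_{n\to\infty}s^2_{r,n}\le 2\{(r+1)a_\infty+b_{r+1}+b_{r+2}\}.
\end{align*}
\end{enumerate}
\end{prop}

\subsection*{General Distributions}

The method is not tied to the geometric distribution. With one truncation
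added, it proves the criterion of \citet{CG} on which the original proof of
Proposition \ref{prop:geo} depends. The details are in Appendix \ref{app:gen}.

\begin{prop}\label{prop:gen}
Let $\mathcal P_n$ be arbitrary. If $s_{r,n}\to\infty$, $s^2_{r,n}/n\to0$, and
\begin{equation}\label{eq:lind}
\sum_\ell\lambda_\ell^2q_r(\lambda_\ell)1_{[\lambda_\ell\ge\epsilon s_{r,n}]}
=o(s^2_{r,n})\quad\text{for every }\epsilon>0,
\end{equation}
then \eqref{eq:abs} and \eqref{eq:ratio} hold.
\end{prop}

For example, take the uniform distribution on $\lfloor n^\gamma\rfloor$ letters
with $r\ge1$ and $1<\gamma<1+1/r$, as in \citet{CGZ}. The hypotheses hold
because $\max_\ell\lambda_\ell\to0$ and $s^2_{r,n}$ has order
$n^{1-r(\gamma-1)}$.

\section{Discussion}\label{sec:disc}

Three things make the proof of Proposition \ref{prop:geo} short. First, we hold
the weights $\lambda_\ell$ fixed while the sample size varies, and we compare
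$n$ with a Poisson variable that is independent of the observations. We can
then condition on that variable and use the triangle inequality, so no
martingale or maximal inequality is needed. Second, the same bound applies to
the error and to the counts that make up $\hat s_{r,n}$, so no variance or
covariance is computed at a fixed sample size. Third, every sum that has to be
estimated is covered by Lemma \ref{lem:sum}. This includes the sum of third
moments, which removes the need to check a Lindeberg condition.

The error term in Lemma \ref{lem:sum} is half of the one used by \citet{CGZ}.
This matters for $r=1$, where the larger error term does not by itself give the
constants in Part 2. For large $r$, inequality \eqref{eq:var} below improves on
those constants considerably.

\appendix

\section{Conditions for Convergence}\label{app:cond}

Apart from the inequalities of Markov and Chebyshev and Slutsky's theorem, we
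use two standard facts.

The first is the central limit theorem \citep[Theorems 27.2 and 27.3]{Bill}.
For each $n$, let $Y_1,Y_2,\dots$ be independent random variables, depending on
$n$, with mean $0$ and $\sigma_n^2=\sum_\ell\rE Y_\ell^2\in(0,\infty)$. Then
$\sum_\ell Y_\ell/\sigma_n\cond N(0,1)$ under Lyapunov's condition
$\sum_\ell\rE|Y_\ell|^3=o(\sigma_n^3)$. The same is true under Lindeberg's
condition that
$\sum_\ell\rE[Y_\ell^21_{[|Y_\ell|\ge\epsilon\sigma_n]}]=o(\sigma_n^2)$ for all
$\epsilon>0$. The theorem is usually stated for finite sums, and the present
form follows by discarding a tail with variance at most $\sigma_n^2/n$.

The second is Poisson splitting \citep[Chapter 1]{King}. If the number of draws
from $\mathcal P_n$ is Poisson with mean $n$ and is independent of the draws,
then the counts of the letters are independent Poisson variables with means
$\lambda_\ell$.

\section{Proofs}

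We write $a=a_n$, $s=s_{r,n}$, and $p_\ell=p^{(n)}_\ell$. Constants may depend
on $r$.

\subsection{Proof of Proposition \ref{prop:geo}}\label{app:geo}

\begin{lemma}\label{lem:sum}
Let $\mathcal P_n$ be given by \eqref{eq:geo}, and let $g(t)=t^ke^{-ct}$ with
$k,c>0$. Then
\[
\left|\sum_{\ell\ge1}g(\lambda_\ell)-a\int_0^{\lambda_1}g(t)\frac{\rd t}{t}\right|
\le\max_{t>0}g(t).
\]
In particular, the sum is $O(a)$ when $a\to\infty$.
\end{lemma}

\begin{proof}
Let $h(x)=g(\lambda_1e^{-x/a})$. The two terms being compared are
$\sum_{j\ge0}h(j)$ and $\int_0^\infty h(x)\,\rd x$. Since $g$ is unimodal and
vanishes at $0$, the set $\{x\ge0:h(x)>u\}$ is a bounded interval, possibly
empty, for each $u>0$. The number of integers in it differs from its length by
at most $1$. Now integrate over $0<u<\max g$.
\end{proof}

Under the assumptions of either part, $\lambda_1=n(1-e^{-1/a})\ge
n/(1+a)\to\infty$. The lemma thus gives $|\mu_k-a/k|\le b_k/k!+o(a)$ for each
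$k\ge1$, and by \eqref{eq:s},
\begin{equation}\label{eq:var}
\left|s^2-2(r+1)a\right|\le\frac{(r+1)b_{r+1}+b_{r+2}}{r!}+o(a).
\end{equation}
Since $(r+1)/r!\le2$ and $s^2\ge0$, this proves Part 2.

For Part 1, assume that $a\to\infty$ and $a/n\to0$, so that $\mu_k\sim a/k$ and
$s^2\sim2(r+1)a$. For each $n$, extend the sample to an infinite sequence
$X_1,X_2,\dots$ of independent draws from $\mathcal P_n$. Let $y_\ell(m)$ count
the occurrences of $\ell$ among the first $m$ draws, and put
\[
N_k(m)=\sum_\ell1_{[y_\ell(m)=k]},\qquad
W(m)=\sum_\ell\left((r+1)1_{[y_\ell(m)=r+1]}-\lambda_\ell1_{[y_\ell(m)=r]}\right).
\]
The weights $\lambda_\ell=np_\ell$ do not vary with $m$. We have
$N_k(n)=N_{k,n}$ and $W(n)=n(T_{r,n}-\pi_{r,n})$. Let $M$ be Poisson with mean
$n$ and independent of the draws.

\medskip\noindent\emph{Step 1: Sample size $M$.}
By Poisson splitting, the summands $Y_\ell$ of $W(M)$ are independent. The
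variable $Y_\ell$ equals $r+1$ with probability $q_{r+1}(\lambda_\ell)$, equals
$-\lambda_\ell$ with probability $q_r(\lambda_\ell)$, and is $0$ otherwise.
Hence $\rE Y_\ell=0$ and $\sum_\ell\rE Y_\ell^2=s^2$, while Lemma \ref{lem:sum}
gives
\[
\sum_\ell\rE|Y_\ell|^3
=(r+1)^3\mu_{r+1}+\sum_\ell\lambda_\ell^3q_r(\lambda_\ell)=O(a)=o(s^3).
\]
Also, $N_k(M)$ is a sum of independent indicators, with mean $\mu_k$ and
variance at most $\mu_k$. By Lyapunov's theorem and Chebyshev's inequality,
\begin{equation}\label{eq:pois}
\frac{W(M)}{s}\cond N(0,1),\qquad
\frac{N_k(M)}{a}\conp\frac1k\quad(k=r+1,r+2).
\end{equation}

\medskip\noindent\emph{Step 2: One extra observation.}
Let $F$ be any of $W$, $N_{r+1}$, and $N_{r+2}$. If $X_{m+1}=\ell$, then
$|F(m+1)-F(m)|$ is at most $r+1+\lambda_\ell$, and it is $0$ unless
$y_\ell(m)\le r+2$. For $m\ge n/2$, Markov's inequality gives
\begin{equation}\label{eq:tail}
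\rP(y_\ell(m)\le r+2)\le2^{r+2}\,\rE\,2^{-y_\ell(m)}
=2^{r+2}(1-p_\ell/2)^m\le2^{r+2}e^{-\lambda_\ell/4}.
\end{equation}
The draw $X_{m+1}$ equals $\ell$ with probability $\lambda_\ell/n$,
independently of $y_\ell(m)$. So, by Lemma \ref{lem:sum}, there is a constant
$C$ such that, for all large $n$ and all $m\ge n/2$,
\[
\rE|F(m+1)-F(m)|\le\frac{2^{r+2}}{n}
\sum_\ell\lambda_\ell(r+1+\lambda_\ell)e^{-\lambda_\ell/4}\le\frac{Ca}{n}.
\]
By the triangle inequality, $\rE|F(m)-F(n)|\le Ca|m-n|/n$ for all $m\ge n/2$.
Now condition on $M$ and apply Markov's inequality. Since $M$ has mean and
variance $n$, for every $\epsilon>0$ we get
\[
\rP\left(|F(M)-F(n)|>\epsilon\sqrt a\right)
\le\rP(M<n/2)+\frac{C\sqrt a}{\epsilon n}\,\rE|M-n|
\le\frac4n+\frac C\epsilon\sqrt{\frac an}\to0.
\]
Thus \eqref{eq:pois} holds with $n$ in place of $M$.

\medskip\noindent\emph{Step 3: Conclusion.}
We now have $W(n)/s\cond N(0,1)$ and $\hat s^2_{r,n}/a\conp2(r+1)$. Hence
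$\hat s_{r,n}/s\conp1$, and Slutsky's theorem gives \eqref{eq:abs}. Since
$s/a\to0$, we also have
\[
1-\frac{\pi_{r,n}}{T_{r,n}}=\frac{W(n)/a}{(r+1)N_{r+1,n}/a}\conp0.
\]
Multiplying the left side of \eqref{eq:abs} by $T_{r,n}/\pi_{r,n}\conp1$ gives
\eqref{eq:ratio}. \qed

\subsection{Proof of Proposition \ref{prop:gen}}\label{app:gen}

Define $M$, $y_\ell$, $N_k$, $W$, and $Y_\ell$ as above, and let
$S=(r+1)^2N_{r+1}+(r+1)(r+2)N_{r+2}$, so that $S(n)=\hat s_{r,n}^2$. We first
show that
\begin{equation}\label{eq:pois2}
W(M)/s\cond N(0,1),\qquad S(M)/s^2\conp1,\qquad N_{r+1}(M)/s\conp\infty.
\end{equation}
Once $\epsilon s>r+1$, the sum in \eqref{eq:lind} is the Lindeberg sum of the
$Y_\ell$, which gives the first limit. The second holds because $S(M)$ has mean
$s^2$ and is a sum of independent variables with values in $[0,(r+2)^2]$, so
its variance is at most $(r+2)^2s^2$. For the third we argue as \citet{ZZ} do
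for $r=0$. By \eqref{eq:s} and \eqref{eq:lind},
\[
s^2\le(r+1)(r+1+\epsilon s)\mu_{r+1}+o(s^2)\quad\text{for every }\epsilon>0.
\]
Hence $\mu_{r+1}/s\to\infty$, and Chebyshev's inequality gives
$N_{r+1}(M)/\mu_{r+1}\conp1$.

Next let $n$ be large and $|m-n|\le n^{2/3}$. We bound the mean absolute change
that $X_{m+1}$ causes in $W$, $N_{r+1}$, and $S$. Every change is $O(n)$, and
\eqref{eq:tail} holds for any distribution, so the letters with
$\lambda_\ell>n^{1/3}$ contribute $O(ne^{-n^{1/3}/4})=o(1/n)$ in total. For the
other letters, $\lambda_\ell-1\le mp_\ell\le2\lambda_\ell$, and so
\[
\rP(y_\ell(m)=k)\le\frac{(mp_\ell)^k}{k!}e^{-(m-k)p_\ell}
\le2^ke^{k+1}q_k(\lambda_\ell),\qquad 0\le k\le r+2.
\]
Drawing $\ell$ changes $W$ by $-\lambda_\ell$, $r+1+\lambda_\ell$, or $-(r+1)$
when $y_\ell(m)$ is $r-1$, $r$, or $r+1$, respectively, and otherwise leaves it
unchanged. With $q_{-1}=0$, we have
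\[
tq_{r-1}(t)+(r+1+t)q_r(t)+(r+1)q_{r+1}(t)=(2r+1+2t)q_r(t).
\]
Setting $t=\lambda_\ell$, multiplying by $\lambda_\ell/n$, and summing, we see
from \eqref{eq:s} that the mean absolute change in $W$ is $O(s^2/n)$. The same
bound holds for $N_{r+1}$, which never changes by more than $W$ does in
absolute value. The statistic $S$ changes by at most $(r+2)^2$, and only when
$r\le y_\ell(m)\le r+2$. For $t\le n^{1/3}$,
\[
q_r(t)+q_{r+1}(t)+q_{r+2}(t)\le(1+n^{1/3})(1+t)q_r(t),
\]
so the mean absolute change in $S$ is $O(s^2n^{-2/3})$.

The event $A=\{|M-n|\le n^{2/3}\}$ has probability tending to $1$. Summing the
one-step bounds as in Step 2, we find that $\rE[|F(M)-F(n)|1_A]$ is
$O(s^2/\sqrt n)=o(s)$ for $F=W$ and $F=N_{r+1}$, and is
$O(s^2n^{-1/6})=o(s^2)$ for $F=S$. Therefore \eqref{eq:pois2} holds with $n$ in
place of $M$. This gives \eqref{eq:abs}. It also gives
$1-\pi_{r,n}/T_{r,n}=W(n)/((r+1)N_{r+1,n})\conp0$, and hence \eqref{eq:ratio}.
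\qed

\end{document}
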